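\documentclass[a4paper,prl,twocolumn]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Communicating outcomes can explain arbitrarily strong Bell nonlocality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bell's locality assumption can be relaxed by letting Bob's device learn Alice's outcome, but not her setting. Can this relaxation account for all measurements on a Bell nonlocal state? For projective measurements on qubit--qudit states it is known that it cannot. We show that in high dimension it can, even when the nonlocality is arbitrarily strong. For every $\delta>0$ there is a finite-dimensional mixed state that wins a Bell game with probability at least $1-\delta$, against a local bound of $\delta$. Yet a single classical model with outcome communication reproduces exactly the statistics of all finite-outcome POVMs on this state, however the outcomes are labelled. We also determine the power of outcome communication for every finite-dimensional bipartite state, up to a factor of two in visibility: it matches ordinary Bell locality with the sender restricted to two-outcome measurements. The proofs combine Border's criterion from auction theory with entangled states encrypted by a two-source extractor.
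\end{abstract}

\maketitle

In a local hidden variable (LHV) model, the two outcomes of a Bell experiment are correlated only through a common cause \cite{Bell}. Since such models fail for entangled states, one may ask which additional causal influence would repair them. If Alice's \emph{setting} may influence Bob's outcome, every quantum correlation can be explained. The interesting case is an influence of her \emph{outcome} alone. It formalizes the idea that the result obtained in one laboratory causes the result in the other. It is also restrictive, because the message must itself be a correct measurement outcome.

Chaves, Kueng, Brask and Gross \cite{CKBG} showed that this causal structure explains all no-signalling correlations in the CHSH scenario. They also showed that with three settings it fails for every entangled pure state of two qubits. The structure was studied further in \cite{BraskChaves} and tested experimentally in \cite{Ringbauer}. These results raise a question about states: does \emph{every} Bell nonlocal state resist outcome communication, once the measurements are chosen well?

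The results obtained so far are affirmative. A setting with a deterministic outcome converts any CHSH violation into a refutation of the model \cite{VanHimbeeck,Vieira}. Vieira, de Gois, Lauand, Porto, Designolle and Quintino \cite{Vieira} formulated the question for states. They proved that a qubit--qudit state under projective measurements has an outcome-communication model only if it has an LHV model. They found an advantage for restricted families of measurements, such as those in one hemisphere of the Bloch ball, and left measurements with more than two outcomes open. To our knowledge, no state was known to separate the two kinds of model when all measurements are allowed.

Here we answer the question in the negative, and show that the separation is unbounded (Theorem~\ref{thm:main}). We then identify the property of a state that outcome communication does capture. Up to a factor of two in visibility, it is locality under two-outcome measurements of the sender (Theorem~\ref{thm:binary}).

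Three ideas enter the proofs. (i) An outcome can serve as a pointer into a list of independent hidden variables. Which pointers are possible is decided by Border's theorem on auctions \cite{Border}. (ii) Entanglement can be encrypted so that a measurement reveals it only by producing an outcome with very high entropy. Such an outcome points into a very long list. (iii) Devices that cannot communicate may try to exploit the encryption by choosing their shares of the key dishonestly. If the key is a random function of the shares, their gain is only logarithmic in the length of the shares.

\textit{Causal models for quantum states---}
All states are bipartite and finite dimensional. A measurement is a POVM with finitely many outcomes, labelled by positive integers. Zero effects are allowed, so all relabellings and all deterministic measurements are included. We write $\sE=(E_a)$ for Alice's POVM and $\sF=(F_b)$ for Bob's.

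A state $\rho$ has an \emph{outcome-communication (OC) model} from Alice to Bob if there are a hidden variable $\lambda$, independent of the measurements, and response functions such that
\begin{equation}\label{eq:OC}
\tr[\rho(E_a\otimes F_b)]=\Ex_\lambda\big[p(a|\sE,\lambda)\,p(b|a,\sF,\lambda)\big]
\end{equation}
for all $\sE,\sF,a,b$. These are the LHV+Out models of \cite{Vieira}. Bob receives the label $a$ only, and is not told which effect it stands for. An LHV model is the special case in which his response ignores $a$.

We call $\rho$ \emph{binary local} if it has an LHV model for all two-outcome POVMs of Alice and all POVMs of Bob. To compare these notions we use the noisy states
\begin{equation}
\rho^{(\eta)}=\eta\rho+(1-\eta)\,\rho_A\otimes\rho_B .
\end{equation}
Let $\eta_{\rm LHV}(\rho)$, $\eta_{\rm OC}(\rho)$ and $\eta_{\rm bin}(\rho)$ be the suprema of the visibilities $\eta\in[0,1]$ at which $\rho^{(\eta)}$ has the respective model.

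\textit{Strongly nonlocal states explained by outcome communication---}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is a finite-dimensional state $\rho$ with these properties.

(i) It has an OC model from Alice to Bob, and also one from Bob to Alice.

(ii) There is a finite Bell game, with independent uniform settings, that rank-one projective measurements on $\rho$ win with probability at least $1-\delta$. Every LHV model wins it with probability at most $\delta$.
\end{theorem}

In particular, $\eta_{\rm OC}(\rho)=1$ while $\eta_{\rm LHV}(\rho)\le\delta/(1-\delta)$.

The states are built as follows. Let $D\ge2$ be a power of two, and let $\Phi$ be the projector onto $D^{-1/2}\sum_u\ket{uu}$. Let $U_\kappa$, $\kappa\in\mathcal K$, be the $D^2$ Pauli operators $Z^zX^w$ on $\log_2D$ qubits. Alice and Bob hold independent uniform classical registers $i,j\in[N]=\{1,\dots,N\}$. A publicly known function $k:[N]^2\to\mathcal K$ turns the two registers into a key. This key encrypts a noisy maximally entangled pair by the quantum one-time pad \cite{AMTW}:
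\begin{align}
\rho_v&=\frac1{N^2}\sum_{i,j}\ket{i}\bra{i}\otimes\ket{j}\bra{j}\otimes\omega_{k(i,j)},\label{eq:state}\\
\omega_\kappa&=v\,(U_\kappa\otimes\Id)\Phi(U_\kappa\otimes\Id)^\dagger+(1-v)\frac{\Id}{D^2}.\nonumber
\end{align}
Each party has dimension $ND$ and a maximally mixed reduced state. Given an integer $1/\eps\ge2$, we choose
\begin{equation}\label{eq:param}
K=\eps^{-D},\qquad N=K^{200}.
\end{equation}
For $k$ we take a two-source extractor, obtained by choosing a function at random as in \cite{ChorGoldreich}. The precise property is given in Lemma~\ref{lem:key}. We prove that $\rho_v$ then has OC models for $v=(1-\eps)^5$.

\textit{Which states does outcome communication explain?---}
Theorem~\ref{thm:main} shows that Bell locality is not even approximately the right criterion. Binary locality is.

\begin{theorem}\label{thm:binary}
If $\rho$ has an OC model from Alice to Bob, it is binary local. If $\rho$ is binary local, then $\rho^{(1/2)}$ has an OC model from Alice to Bob. Hence every finite-dimensional state satisfies
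\begin{equation}
\tfrac12\,\eta_{\rm bin}(\rho)\le\eta_{\rm OC}(\rho)\le\eta_{\rm bin}(\rho).
\end{equation}
\end{theorem}

The first implication is the argument of \cite{Vieira}. The converse is the new part. Its proof gives every label $a$ an independent copy $\lambda_a$ of the hidden variable of the binary model. Alice inspects all copies and announces a label, and Bob uses the copy with that label. Choosing among shared samples is a familiar way to simulate entanglement with communication \cite{DLR}. The additional difficulty here is that the index of the sample must also be Alice's outcome. This is an allocation problem: each label is a bidder with private information $\lambda_a$, and exactly one bidder wins.

For steering, it is known that many-outcome measurements can reveal more than two-outcome ones \cite{NguyenGuhne}. By Theorem~\ref{thm:binary}, a separation of OC from LHV models needs such a gap for Bell nonlocality, with arbitrary measurements on Bob's side.

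\textit{How the outcome carries the correlations---}
We outline the model for $\rho_v$. Complete proofs are in the Appendix.

Suppose first that an effect of Alice has very small probability. She can then wait for a hidden state of Bob that lies close to the state which the effect should prepare. Suppose instead that the effect has appreciable probability. It then involves many values of $i$. For almost every $j$ the key is nearly uniform over these values, so Bob's conditional state is nearly maximally mixed. The few exceptional $j$ are handled by letting Bob choose his register from a short random list.

Together these mechanisms give a binary model whose response functions have small variance. For such responses, the factor $1/2$ of Theorem~\ref{thm:binary} improves to $1-\eps$, provided no outcome is almost certain. POVMs with an almost certain outcome are treated by a direct rule.

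\textit{A Bell test for the encrypted state---}
Write $D=d^r$ with $d$ a power of two, so that the pair consists of $r$ blocks of local dimension $d$. In each block Alice receives $x\in\{\pm1\}^d$ and Bob receives $y\in\{\pm1\}^d$, all uniformly and independently. Alice measures the block in the basis
\begin{equation}\label{eq:basis}
\ket{x,a}=d^{-1/2}\sum_u x_u(-1)^{a\cdot u}\ket u ,
\end{equation}
where $a$ and $u$ are strings of $\log_2d$ bits. Bob uses the basis $\ket{y,b}$. Both also report their classical registers. The referee computes the key $k(i,j)$. If its part in block $\ell$ is $(z,w)$, that block scores
\begin{equation}\label{eq:score}
\begin{split}
W_\ell&=T_\ell^2-1,\\
T_\ell&=d^{-1/2}\sum_u(-1)^{(a+b+z)\cdot u}\,x_{u+w}\,y_u ,
\end{split}
\end{equation}
with strings added modulo two. The players win if $\overline W=r^{-1}\sum_\ell W_\ell\ge1$. The bases \eqref{eq:basis}, and the use of hypercontractivity for local bounds, come from \cite{BRSW}. Games with independently chosen bases were studied in \cite{Regev}.

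On $\rho_v$ the expected score of a block is $v(2-2/d)$. Local devices may let the reported $i$ and $j$ depend on their settings, and so influence the key. We show that this helps them no more than $O(\ln D+\ln\ln N)$ bits of communication would. Alice's outcome, in contrast, has more than $\log_2N$ bits. This exponential difference produces the separation. A single block already gives quantitative bounds.

\begin{proposition}\label{prop:quant}
(a) Let $\eps=1/2$, so that $N=2^{200D}$, and let $k$ be as in Lemma~\ref{lem:key}. Then $\rho_{1/32}$ has an OC model, whereas $\eta_{\rm LHV}(\rho_{1/32})=O(\ln^2D/D)$.

(b) For arbitrary $N$ and $k$, if the state \eqref{eq:state} has an OC model, then
\begin{equation}
v\le\frac{2e^2}{D}\big(1+\ln(ND)\big)\big(1+3\ln D\big).
\end{equation}
\end{proposition}

Thus the ratio $\eta_{\rm OC}/\eta_{\rm LHV}$ is at least of order $\ln n/(\ln\ln n)^2$ along a sequence of local dimensions $n=ND$. Part (b) shows that at fixed $v$ the registers need $\Omega(D/\ln D)$ bits. Our choice of $O(D)$ bits is therefore optimal up to a logarithm.

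\textit{Conclusion---}
Resisting outcome communication is a strictly stronger property of a quantum state than Bell nonlocality. No gap between the quantum and local winning probabilities of a game, short of $1$, guarantees it. Up to a factor of two in visibility, what it requires is nonlocality that is visible with two outcomes on the sender's side.

Several questions remain. Our states have very large dimension, and their key function is not explicit. We do not know the smallest dimension in which the two models differ. In particular, the case of a qutrit sender is open. We also do not know whether the factor $1/2$ in Theorem~\ref{thm:binary} is optimal, or whether $\eta_{\rm OC}/\eta_{\rm LHV}$ can grow polynomially with the dimension.

\begin{thebibliography}{99}
\bibitem{Bell} J.~S. Bell, Physics \textbf{1}, 195 (1964).
\bibitem{CKBG} R. Chaves, R. Kueng, J.~B. Brask, and D. Gross, Phys. Rev. Lett. \textbf{114}, 140403 (2015); arXiv:1411.4648.
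\bibitem{BraskChaves} J.~B. Brask and R. Chaves, J. Phys. A \textbf{50}, 094001 (2017).
\bibitem{Ringbauer} M. Ringbauer, C. Giarmatzi, R. Chaves, F. Costa, A.~G. White, and A. Fedrizzi, Sci. Adv. \textbf{2}, e1600162 (2016).
\bibitem{VanHimbeeck} T. Van Himbeeck, J.~B. Brask, S. Pironio, R. Ramanathan, A.~B. Sainz, and E. Wolfe, Quantum \textbf{3}, 186 (2019).
\bibitem{Vieira} C. Vieira, C. de Gois, P. Lauand, L.~E.~A. Porto, S. Designolle, and M.~T. Quintino, \emph{Can outcome communication explain Bell nonlocality?}, arXiv:2510.12886 (2025).
\bibitem{Border} K.~C. Border, Econometrica \textbf{59}, 1175 (1991); Econ. Theory \textbf{31}, 167 (2007).
\bibitem{AMTW} A. Ambainis, M. Mosca, A. Tapp, and R. de Wolf, in \emph{Proc. 41st IEEE FOCS} (2000), p. 547.
\bibitem{ChorGoldreich} B. Chor and O. Goldreich, SIAM J. Comput. \textbf{17}, 230 (1988).
\bibitem{DLR} J. Degorre, S. Laplante, and J. Roland, Phys. Rev. A \textbf{72}, 062314 (2005).
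\bibitem{NguyenGuhne} H.~C. Nguyen and O. G\"uhne, Phys. Rev. Lett. \textbf{125}, 230402 (2020).
\bibitem{BRSW} H. Buhrman, O. Regev, G. Scarpa, and R. de Wolf, Theory Comput. \textbf{8}, 623 (2012).
\bibitem{Regev} O. Regev, \emph{Bell violations through independent bases games}, arXiv:1101.0576 (2011).
\bibitem{Hoeffding} W. Hoeffding, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).
\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014), Theorem 9.21.
\bibitem{Sekatski} P. Sekatski, F. Giraud, R. Uola, and N. Brunner, Phys. Rev. Lett. \textbf{131}, 110201 (2023).
\end{thebibliography}

\newpage
\section{Appendix}

We first recall the tools that we need, including a proof of Border's criterion. From it we derive Theorem~\ref{thm:binary} and a refinement for responses of small variance. We then choose the key function, construct the OC model, and analyse the Bell test.

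\section{Review of probabilistic tools}

\emph{Hoeffding's inequality} \cite{Hoeffding}. Consider a sum of independent variables whose ranges have lengths $c_l$. It deviates from its mean by more than $\zeta$ with probability at most $2\exp(-2\zeta^2/\sum_lc_l^2)$.

\emph{Bonami's inequality} \cite{ODonnell}. A real polynomial $f$ of degree at most $g$ in independent uniform signs satisfies, for $p\ge2$,
\begin{equation}\label{eq:bonami}
\|f\|_p\le(p-1)^{g/2}\|f\|_2 .
\end{equation}

\emph{Bonferroni's inequality}. If $p_a\in[0,1]$ and $P=\sum_ap_a$, then
\begin{equation}\label{eq:bonf}
1-\prod_a(1-p_a)\ge P-\frac{P^2}2+\frac12\sum_ap_a^2 .
\end{equation}

Now let $\lambda_1,\dots,\lambda_n$ be independent with law $\nu$. A \emph{selection rule} is a family of measurable functions $\xi_a(\lambda_1,\dots,\lambda_n)\ge0$ with $\sum_a\xi_a=1$. It \emph{implements} functions $f_1,\dots,f_n$ if $\Ex[\xi_a|\lambda_a]=f_a(\lambda_a)$ for every $a$.

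\begin{lemma}[Border's criterion \cite{Border}]\label{lem:border}
Let $f_a$ be measurable with values in $[0,1]$, and let $\sum_a\Ex f_a=1$. Suppose that all events $S_1,\dots,S_n$ satisfy
\begin{equation}\label{eq:border}
\sum_a\Ex[f_a\ind_{S_a}]\le1-\prod_a\big(1-\nu(S_a)\big).
\end{equation}
Then some selection rule implements $(f_a)$.
\end{lemma}

\begin{proof}
The selection rules form a closed, bounded, convex subset of a Hilbert space, which is therefore weakly compact. So the implementable families form a convex, weakly compact subset of $L^2(\nu)^n$. If $(f_a)$ were outside it, separation would give $w_a\in L^2(\nu)$ with
\[
\sum_a\Ex[w_af_a]>\sup_\xi\Ex\sum_a\xi_aw_a(\lambda_a)=\Ex M,
\]
where $M=\max_aw_a(\lambda_a)$. Write $w=\int_{\mathbb R}(\ind_{w>\theta}-\ind_{\theta<0})\,d\theta$. Using $\sum_a\Ex f_a=1$, and \eqref{eq:border} with $S_a=\{w_a>\theta\}$, we find
\[
\sum_a\Ex[w_af_a]\le\int_{\mathbb R}\big(\Pr[M>\theta]-\ind_{\theta<0}\big)d\theta=\Ex M .
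\]
This is a contradiction.
\end{proof}

\section{Useful results on selecting an outcome}

Fix a state $\rho$, and put $t_a=\tr(\rho_AE_a)$ and $s_b=\tr(\rho_BF_b)$. Fix also a law $\nu$ and a response $q_b(\lambda)=q(b|\sF,\lambda)$ for Bob with $\Ex q_b=s_b$. We say that a function $f(\lambda)$ \emph{represents} the effect $E$ on $\rho$ if
\begin{equation}\label{eq:represent}
\Ex[fq_b]=\tr[\rho(E\otimes F_b)]\quad\text{for all }\sF,b .
\end{equation}
Summing over $b$ gives $\Ex f=\tr(\rho_AE)$.

All our OC models have the same form. The hidden variable is a sequence $\lambda_1,\lambda_2,\dots$ of independent samples from $\nu$. On receiving $a$, Bob responds with $q_b(\lambda_a)$. Neither choice depends on Alice's POVM, so her response can be designed for each POVM separately.

Suppose that $f_a$ represents $E_a$ for every $a$, and that Alice uses a selection rule implementing $\eta f_a+(1-\eta)t_a$. The joint distribution is then
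\begin{equation}\label{eq:lift}
\begin{split}
\Ex[\xi_a\,q_b(\lambda_a)]&=\eta\,\Ex[f_aq_b]+(1-\eta)t_as_b\\
&=\tr[\rho^{(\eta)}(E_a\otimes F_b)].
\end{split}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Given an OC model, let $f_E(\lambda)$ be the probability of outcome $1$ for the POVM $(E,\Id-E)$. Let $q_b(\lambda)=p(b|1,\sF,\lambda)$. Then \eqref{eq:represent} holds for $f_E$. For $E=\Id$ we have $\Ex f_\Id=1$, so $f_\Id=1$ almost surely and $\Ex q_b=s_b$. Hence $1-f_E$ represents $\Id-E$, and $\rho$ is binary local.

Conversely, let $\rho$ be binary local. Every effect $E_a$ of a POVM is then represented by some $f_a$ with values in $[0,1]$. We verify \eqref{eq:border} for the functions $(f_a+t_a)/2$. With $p_a=\nu(S_a)$ we have $\Ex[f_a\ind_{S_a}]\le\min(t_a,p_a)$. It thus suffices to show
\begin{equation}\label{eq:half}
\sum_a\big[\min(t_a,p_a)+t_ap_a\big]\le2-2\prod_a(1-p_a).
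\end{equation}
As functions of a single $p_a$, both sides are affine on $[0,t_a]$ and on $[t_a,1]$. So we may assume $p_a\in\{0,t_a,1\}$ for all $a$.

If some $p_a=1$, the right side equals $2$, and the left side is at most $2\sum_at_a=2$. Otherwise $P=\sum_ap_a\le1$, and the left side equals $P+\sum_ap_a^2$. By \eqref{eq:bonf} the right side is at least $2P-P^2+\sum_ap_a^2$, which is no smaller. Lemma~\ref{lem:border} and \eqref{eq:lift} now give an OC model for $\rho^{(1/2)}$.

The bounds on the visibilities follow because $(\rho^{(\eta)})^{(1/2)}=\rho^{(\eta/2)}$.
\end{proof}

Theorem~\ref{thm:main} cannot afford to lose half of the visibility. The next lemma removes almost all of this loss.

\begin{lemma}\label{lem:variance}
Let $0<\eps,\beta<1$. Let $f_a$ take values in $[0,1]$, with means $t_a$ that sum to one. Suppose that for all $a$,
\[
t_a\le1-\beta,\qquad\operatorname{Var}f_a\le\tfrac14\eps^6\beta^7\,t_a .
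\]
Then some selection rule implements $(1-\eps)f_a+\eps t_a$.
\end{lemma}

\begin{proof}
Given events $S_a$, put $p_a=\nu(S_a)$, $\bar p_a=1-p_a$ and
\begin{gather*}
P=\sum_ap_a,\quad \pi=\prod_a\bar p_a,\quad Q=\sum_at_a\bar p_a,\\
V=\sum_a(1-t_a)p_a,\quad G=\sum_a\operatorname{Cov}(f_a,\ind_{S_a}).
\end{gather*}
Condition \eqref{eq:border} for the functions $(1-\eps)f_a+\eps t_a$ reads
\begin{equation}\label{eq:goal}
(1-\eps)G\le Q-\pi .
\end{equation}
From $\Ex[f_a\ind_{S_a}]\le\min(t_a,p_a)$ we get $G\le Q$ and $G\le V$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
G\le\sum_a\sqrt{p_a\operatorname{Var}f_a}\le\tfrac12\sqrt{\eps^6\beta^7P}.
\end{equation}

\emph{Case 1: $P\le\eps\beta$.} Since $V\ge\beta P$, we have $P^2\le\eps V$. By \eqref{eq:bonf}, $Q-\pi\ge V-P^2/2\ge(1-\eps)V$, which gives \eqref{eq:goal}.

\emph{Case 2: $\pi\le\eps Q$.} Then $Q-\pi\ge(1-\eps)Q$, which gives \eqref{eq:goal}.

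\emph{Case 3: $P>\eps\beta$ and $\pi>\eps Q$.} There are at least two labels. Order them so that $\bar p_1\le\bar p_2\le\cdots$. Then $Q\ge\bar p_1$ and $Q\ge(1-t_1)\bar p_2\ge\beta\bar p_2$, so
\[
\eps Q<\pi\le\bar p_1\bar p_2\le Q^2/\beta .
\]
Hence $Q>\eps\beta$ and $\pi>\eps^2\beta$. As $\pi\le e^{-P}\le1/P$, we get $P<1/(\eps^2\beta)$. Then \eqref{eq:CS} yields $G\le\eps^2\beta^3/2$.

On the other hand, the weighted inequality of arithmetic and geometric means gives $Q\ge\prod_a\bar p_a^{\,t_a}\ge\pi^{1-\beta}$. Thus $\pi/Q\le\pi^\beta\le e^{-\beta P}\le e^{-\eps\beta^2}$, and
\[
Q-\pi\ge\eps\beta\big(1-e^{-\eps\beta^2}\big)\ge\eps^2\beta^3/2 .
\]
So \eqref{eq:goal} holds in every case, and Lemma~\ref{lem:border} applies.
\end{proof}

\section{The key function}

From now on $K$ and $N$ are given by \eqref{eq:param}, except in the proof of Proposition~\ref{prop:quant}(b). Note that $K\ge\eps^{-2}\ge4$ and $K\ge D$. For $k:[N]^2\to\mathcal K$, define the $N\times N$ matrices
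\[
H_\kappa(i,j)=\ind_{k(i,j)=\kappa}-D^{-2}.
\]
The following is the standard counting argument for two-source extractors \cite{ChorGoldreich}.

\begin{lemma}\label{lem:key}
There is a function $k$ such that
\begin{equation}\label{eq:key}
|\mu^TH_\kappa\,\mu'|\le2\sqrt{(\ln N)/L}
\end{equation}
for all $\kappa\in\mathcal K$, all $L\in[N]$, and all $\mu,\mu'\in\mathbb R^N$ with $\ell_1$-norm at most $1$ and $\ell_\infty$-norm at most $1/L$.
\end{lemma}

\begin{proof}
By bilinearity it is enough to treat extreme points $\mu,\mu'$. These have exactly $L$ nonzero entries, each equal to $\pm1/L$. There are at most $(2N)^{2L}\le N^{4L}$ such pairs.

Choose the values of $k$ independently and uniformly. Then $\mu^TH_\kappa\mu'$ is a sum of $L^2$ independent centred terms with ranges of length $L^{-2}$. By Hoeffding's inequality, \eqref{eq:key} fails for given $\kappa,L,\mu,\mu'$ with probability at most $2N^{-8L}$. Since $D^2\le N$, the total probability of failure is at most $2N\sum_{L\ge1}N^{-4L}<1$.
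\end{proof}

Fix such a $k$. For effects $E$ of Alice and $F$ of Bob, let $E(i)=\bra iE\ket i$ and $F(j)=\bra jF\ket j$. These are effects on $\mathbb C^D$. Put $t=\tr E/(ND)$, $s=\tr F/(ND)$ and
\[
\widetilde E_j=\frac1N\sum_iU_{k(i,j)}^\dagger E(i)\,U_{k(i,j)},\qquad\Delta_j=\widetilde E_j-t\Id .
\]
Then $0\le\widetilde E_j\le\Id$ and $\tr\Delta_j=0$. The identity $\tr[\Phi(A\otimes B)]=\tr(A^TB)/D$ gives
\begin{equation}\label{eq:stat}
\begin{split}
\tr[\rho_v(E\otimes F)]&=ts+v\,C(E,F),\\
C(E,F)&=\frac1{ND}\sum_j\tr[\Delta_j^TF(j)].
\end{split}
\end{equation}

\begin{lemma}\label{lem:decouple}
Every effect $E$ satisfies $N^{-1}\sum_j\|\Delta_j\|\le K^{-80}$ in operator norm.
\end{lemma}

\begin{proof}
The Pauli twirl is $D^{-2}\sum_\kappa U_\kappa^\dagger AU_\kappa=\tr(A)\Id/D$. Hence
\[
\Delta_j=\sum_\kappa\frac1N\sum_iH_\kappa(i,j)\,U_\kappa^\dagger E(i)U_\kappa .
\]
Fix $\kappa$, and let $e_i\in[-1,1]$ be the real or imaginary part of a fixed entry of $U_\kappa^\dagger E(i)U_\kappa$. Apply \eqref{eq:key} with $L=N$, $\mu_i=e_i/N$ and suitable signs $\mu'_j=\pm1/N$. This gives
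\[
\frac1N\sum_j\Big|\frac1N\sum_iH_\kappa(i,j)e_i\Big|\le2\sqrt{\frac{\ln N}N}.
\]
Now sum over $D^2$ keys, $D^2$ entries and both parts. The average of $\|\Delta_j\|$ is at most $4D^4\sqrt{(\ln N)/N}$. This is below $K^{-80}$, because $4D^4\le K^5$ and $\ln N=200\ln K\le K^5$.
\end{proof}

\section{The outcome-communication model}

In this section we prove the following statement.

\begin{proposition}\label{prop:model}
Let $K$ and $N$ be as in \eqref{eq:param}, let $k$ be as in Lemma~\ref{lem:key}, and let $v=(1-\eps)^5$. Then $\rho_v$ has OC models in both directions.
\end{proposition}

Below, $\phi$ denotes the projector onto a Haar-random unit vector in $\mathbb C^D$. We use threshold responses, a standard device for hidden-state models (see e.g.\ \cite{Sekatski}).

\begin{lemma}\label{lem:cap}
Let $A\ge0$ be an operator on $\mathbb C^D$ and $\bar A=\tr A/D$. There is a function $g_A(\phi)$ with $0\le g_A\le\eps K\bar A$ and
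\begin{equation}\label{eq:cap}
\Ex g_A=\bar A,\qquad\Ex[g_A(\phi)\,\phi]=\frac{(1-\eps)A+\eps\bar A\,\Id}{D}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ be a rank-one projector. The variable $1-\tr(\psi\phi)$ has distribution function $\theta\mapsto\theta^{D-1}$ on $[0,1]$. So the event $S_\psi=\{1-\tr(\psi\phi)\le\eps\}$ has probability $\eps^{D-1}=1/(\eps K)$. Conditioned on it, the variable has mean $\eps(1-1/D)$. Invariance under the unitaries fixing $\psi$ then gives $\Ex[\phi|S_\psi]=(1-\eps)\psi+\eps\Id/D$. For a spectral decomposition $A=\sum_lc_l\psi_l$, take $g_A=(\eps K/D)\sum_lc_l\ind_{S_{\psi_l}}$.
\end{proof}

\subsection{The hidden variable and Bob's response}

Let $m=K^2$. The law $\nu$ is a mixture of two types, and the type is part of $\lambda$. All indices below are uniform in $[N]$, all projectors are Haar random, and all are independent.

\emph{Type I} has probability $\eps$. Here $\lambda=(j,\phi)$, and Bob responds with $q_b=\tr[F_b(j)\phi]$.

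\emph{Type II} has probability $1-\eps$. Here $\lambda=(j_1,\phi_1,\dots,j_m,\phi_m)$. Put
\[
\sigma_{l,b}=\frac{g_{F_b(j_l)}(\phi_l)}{K},\qquad\sigma_l=\sum_b\sigma_{l,b}\le\eps .
\]
Bob goes through the list. At step $l$ he stops and outputs $b$ with probability $\sigma_{l,b}$. If he never stops, he outputs $b$ with probability $s_b$. That is,
\begin{equation}\label{eq:bob}
q_b=\sum_{l=1}^m\sigma_{l,b}\prod_{l'<l}(1-\sigma_{l'})+s_b\prod_{l=1}^m(1-\sigma_l).
\end{equation}
By \eqref{eq:cap}, $\Ex\sigma_{l,b}=s_b/K$, and $\Ex[\sigma_l|j_l]=1/K$ for every value of $j_l$. It follows that $q_b$ has mean $s_b$ on type II. The same holds on type I.

\subsection{Two representations of an effect}

\begin{lemma}\label{lem:rep}
Let $v'=(1-\eps)^4$, and let $E$ be an effect with $t=\tr E/(ND)$.

(A) $E$ is represented on $\rho_{v'}$ by a function with $0\le f\le Kt$.

(B) If $K^{-19}\le t\le1-K^{-2}$, then $E$ is also represented on $\rho_{v'}$ by a function with $0\le f\le1$ and $\operatorname{Var}f\le K^{-37}$.
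\end{lemma}

\begin{proof}
By \eqref{eq:stat}, we need $\Ex[fq_b]=ts_b+v'C(E,F_b)$.

(A) Let $f_0=\eps^{-1}g_A(\phi)$ with $A=\widetilde E_j^{\,T}$ on type I, and let $f_0=0$ on type II. Then $0\le f_0\le Kt$, and \eqref{eq:cap} gives
\[
\Ex[f_0q_b]=ts_b+(1-\eps)C(E,F_b).
\]
The convex combination $f=t+(1-\eps)^3(f_0-t)$ has the required properties.

(B) Call $j$ \emph{exceptional} if $\|\Delta_j\|>K^{-40}$. By Lemma~\ref{lem:decouple} and Markov's inequality, the fraction $h$ of exceptional indices is at most $K^{-40}$.

On type II, let $Y_l=\tr(\Delta_{j_l}^T\phi_l)$. Let $\chi_l$ be the indicator that none of the \emph{other} indices $j_{l'}$, $l'\ne l$, is exceptional. For a constant $c\in[0,1]$ to be fixed below, define
\[
f=\begin{cases}t&\text{on type I},\\ t+c\sum_l\chi_lY_l&\text{on type II}.\end{cases}
\]

We first check the range of $f$ on type II. If no entry of the list is exceptional, then $|f-t|\le mK^{-40}=K^{-38}\le\min(t,1-t)$. If only entry $l$ is exceptional, then $f=(1-c)t+c\tr(\widetilde E_{j_l}^{\,T}\phi_l)$. If two or more are exceptional, then $f=t$. So $0\le f\le1$ in every case. Moreover,
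\[
\operatorname{Var}f\le\Ex(f-t)^2\le K^{-76}+mh\le K^{-37}.
\]

Next we compute the correlation with Bob's response. Condition on type II and on all the indices. The $\phi_l$ remain independent. Since $\Delta_j$ is traceless, we have $\Ex Y_l=0$, and \eqref{eq:cap} gives
\[
\Ex[Y_l\sigma_{l,b}]=\frac{1-\eps}{KD}\tr[\Delta_{j_l}^TF_b(j_l)].
\]
Summing over $b$ yields $\Ex[Y_l\sigma_l]=0$.

Multiply \eqref{eq:bob} by $Y_l$. The terms in which Bob stops before step $l$ do not involve $\phi_l$, so their products with $Y_l$ have mean zero. The terms in which he passes step $l$ involve $\phi_l$ only through $1-\sigma_l$. They contribute zero as well. Only stopping at step $l$ remains:
\[
\Ex[Y_lq_b]=\Big(1-\frac1K\Big)^{l-1}\frac{1-\eps}{KD}\tr[\Delta_{j_l}^TF_b(j_l)].
\]
This depends on the indices only through $j_l$. The variable $\chi_l$ is independent of $j_l$ and has mean $(1-h)^{m-1}$. Averaging over indices and types, and summing over $l$, we obtain
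\begin{gather*}
\Ex[fq_b]=ts_b+c\,\theta\,C(E,F_b),\\
\theta=(1-\eps)^2(1-h)^{m-1}\big[1-(1-1/K)^m\big].
\end{gather*}
Here $mh\le\eps$ and $(1-1/K)^m\le e^{-K}\le\eps$. Thus $\theta\ge v'$, and we take $c=v'/\theta$. This constant does not depend on $\sF$.
\end{proof}

\subsection{Alice's response}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
The marginals are maximally mixed, so $\rho_v=(\rho_{v'})^{(1-\eps)}$. Let $(E_a)$ be a POVM of Alice. Labels with $t_a=0$ have $E_a=0$. She never outputs them, and we omit them. There are two cases.

\emph{All $t_a\le1-K^{-2}$.} If $t_a<K^{-19}$, use representation (A). Then $f_a\le1$ and $\operatorname{Var}f_a\le Kt_a^2\le K^{-18}t_a$. For the other labels use representation (B), for which $\operatorname{Var}f_a\le K^{-37}\le K^{-18}t_a$.

With $\beta=K^{-2}$ we have $\eps^6\beta^7/4\ge K^{-18}$, since $\eps^6\ge K^{-3}$ and $K\ge4$. Lemma~\ref{lem:variance} therefore provides a selection rule. By \eqref{eq:lift}, it reproduces the statistics of $\rho_v$.

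\emph{One label, say $1$, has $t_1>1-K^{-2}$.} For $a\ne1$, take $f_a$ from (A) and put $\hat f_a=(1-\eps)f_a+\eps t_a$. This function represents $E_a$ on $\rho_v$ and is at most $Kt_a$. Alice uses
\[
\xi_a=\frac{\hat f_a(\lambda_a)\,\hat f_a(\lambda_1)}{t_a}\quad(a\ne1),\qquad\xi_1=1-\sum_{a\ne1}\xi_a .
\]
This is a selection rule, because $\sum_{a\ne1}\xi_a\le K^2(1-t_1)\le1$. For $a\ne1$ we have $\Ex[\xi_a|\lambda_a]=\hat f_a(\lambda_a)$. Also $\Ex[\xi_1|\lambda_1]=1-\sum_{a\ne1}\hat f_a(\lambda_1)$, which represents $\Id-\sum_{a\ne1}E_a=E_1$. So all joint probabilities are correct.

This completes the model from Alice to Bob. For the other direction, note that $U_\kappa^T=\pm U_\kappa$. Hence $\omega_\kappa$ is symmetric under exchange of the parties. Exchanging them in \eqref{eq:state} only replaces $k(i,j)$ by $k(j,i)$, which also satisfies \eqref{eq:key}.
\end{proof}

\section{The Bell inequality}

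\subsection{Quantum value}

Condition on the registers and on the maximally entangled component of $\omega_{k(i,j)}$. The blocks are then independent. In a block with key $(z,w)$, the state is $d^{-1/2}\sum_u(-1)^{z\cdot(u+w)}\ket{u+w,u}$. Its overlap with $\ket{x,a}\ket{y,b}$ is $\pm T_\ell/d$. So the outcome pair $(a,b)$ has probability $T_\ell^2/d^2$.

For fixed $a,b,z,w$ and uniform settings, $T_\ell$ is distributed as a normalized sum $T$ of $d$ independent signs. Its moments are $\Ex T^2=1$, $\Ex T^4=3-2/d$ and $\Ex T^6\le15$. Summing over the $d^2$ outcome pairs gives
\begin{equation}\label{eq:quantum}
\begin{split}
\Ex W_\ell&=\Ex[T^2(T^2-1)]=2-2/d,\\
\Ex W_\ell^2&=\Ex[T^2(T^2-1)^2]\le16 .
\end{split}
\end{equation}
On the maximally mixed component the outcomes are independent of the settings, so there $\Ex W_\ell=0$.

\subsection{Local bound}

We bound the mean of a product $\mathcal W$ of the scores of $\tau\in\{1,2\}$ distinct blocks. From here on, $x,y,a,b$ denote the settings and outcomes of all blocks together. Thus $a$ and $b$ take $D$ values each.

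Expanding the square in \eqref{eq:score} cancels the diagonal terms. What remains is $2/d$ times a signed sum of $x_{u+w}x_{u'+w}y_uy_{u'}$ over unordered pairs $u\ne u'$. Hence
\begin{equation}\label{eq:bilinear}
\mathcal W=(2/d)^\tau\big\langle\alpha(x),O_{a,b,k(i,j)}\,\alpha(y)\big\rangle .
\end{equation}
Here each $O_{a,b,\kappa}$ is a signed permutation matrix. The vector $\alpha(x)$ has $\binom d2^\tau\le D^2$ coordinates, which are distinct multilinear monomials of degree $2\tau$. Define
\[
\Gamma_\tau(R)=e\,(1+\ln R)^\tau .
\]

\begin{lemma}\label{lem:cells}
Any family of at most $R$ disjoint sets $S$ of settings satisfies
\[
\sum_S\big\|\Ex_x[\alpha(x)\ind_S(x)]\big\|_2\le\Gamma_\tau(R).
\]
\end{lemma}

\begin{proof}
Let $p=2+\ln R$. For a unit vector $\gamma$, the polynomial $\langle\gamma,\alpha\rangle$ has degree $2\tau$ and $L^2$-norm one. H\"older's inequality and \eqref{eq:bonami} give
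\[
\Ex[\langle\gamma,\alpha\rangle\ind_S]\le(p-1)^\tau\Pr[S]^{1-1/p}.
\]
By concavity, $\sum_S\Pr[S]^{1-1/p}\le R^{1/p}\le e$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $L=\lceil4D^{12}\ln N\rceil$. Every LHV model satisfies
\[
|\Ex\mathcal W|\le4\,(2/d)^\tau\,\Gamma_\tau(LD)\,\Gamma_\tau(D^3).
\]
\end{lemma}

\begin{proof}
Note that $L\le N$ by \eqref{eq:param}. By convexity we may assume deterministic strategies $x\mapsto(i,a)$ and $y\mapsto(j,b)$. Define
\[
A_{ia}=\Ex_x\big[\alpha(x)\ind_{x\mapsto(i,a)}\big],\quad B_{jb}=\Ex_y\big[\alpha(y)\ind_{y\mapsto(j,b)}\big].
\]
The settings are independent, so
\begin{equation}\label{eq:sum}
(d/2)^\tau\,\Ex\mathcal W=\sum_{i,a,j,b}\big\langle A_{ia},O_{a,b,k(i,j)}B_{jb}\big\rangle .
\end{equation}
Call a value of a party's register \emph{frequent} if that party reports it with probability greater than $1/L$. Call it \emph{rare} otherwise. Each party has fewer than $L$ frequent values. We split \eqref{eq:sum} into three parts.

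\emph{Frequent $i$.} Fix $(i,a)$, and group Bob's settings by the pair $(b,k(i,j))$. There are at most $D^3$ groups, and the matrix $O$ is constant on each. By Lemma~\ref{lem:cells}, the sum over $j,b$ is at most $\|A_{ia}\|_2\,\Gamma_\tau(D^3)$ in modulus. Applying the lemma again, to the at most $LD$ pairs $(i,a)$, bounds this part by $\Gamma_\tau(LD)\Gamma_\tau(D^3)$.

\emph{Rare $i$, frequent $j$.} The same argument with the parties exchanged gives the same bound.

\emph{Both rare.} Write
\[
O_{a,b,k(i,j)}=D^{-2}\sum_\kappa O_{a,b,\kappa}+\sum_\kappa H_\kappa(i,j)\,O_{a,b,\kappa}.
\]
The first term has norm at most one and does not depend on $i,j$. Grouping the settings by $a$ and by $b$ bounds its contribution by $\Gamma_\tau(D)^2$.

For the second term, fix $\kappa,a,b$ and one nonzero entry of $O_{a,b,\kappa}$. There are at most $D^6$ such choices. Each contributes $\pm\mu^TH_\kappa\mu'$. Here $\mu_i$ is one coordinate of $A_{ia}$ for rare $i$ and is zero for frequent $i$, and $\mu'$ is obtained in the same way from $B_{jb}$.

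The coordinates of $\alpha$ are signs, so $|\mu_i|$ is at most the probability that Alice reports $i$. Thus $\mu$ has $\ell_1$-norm at most $1$ and $\ell_\infty$-norm at most $1/L$, and so does $\mu'$. By \eqref{eq:key}, the second term contributes at most $2D^6\sqrt{(\ln N)/L}\le1$.

Each of these four contributions is at most $\Gamma_\tau(LD)\Gamma_\tau(D^3)$.
\end{proof}

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r\ge2$ be a power of two. Put $d=r^4$, $D=d^r$, $\eps=1/r$ and $v=(1-\eps)^5$. Proposition~\ref{prop:model} gives (i) for $\rho=\rho_v$.

On the maximally entangled component, \eqref{eq:quantum} shows that $\overline W$ has mean at least $3/2$ and variance at most $16/r$. By Chebyshev's inequality, the players lose with probability at most $64/r$ on this component. As $v\ge1-5/r$, their overall winning probability is at least $1-69/r$.

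Now consider any LHV model. We have $\ln D=4r\ln r$ and $\ln N=200D\ln r$, so $\ln(LD)=O(r\ln r)$. For $\ell\ne\ell'$, Lemma~\ref{lem:local} with $\tau=2$ gives
\[
|\Ex[W_\ell W_{\ell'}]|=O\big(d^{-2}(r\ln r)^4\big)=O\big(r^{-4}\ln^4r\big).
\]

For the diagonal terms we use $W_\ell^2\le1+T_\ell^4$. Whatever the players report, $T_\ell$ is one of $d^2$ normalized sums of signs, indexed by $(a+b+z,w)$ in that block. Bound the largest of their $p$-th absolute powers by the sum of all of them, with $p=8\ln d\ge4$. Jensen's inequality and \eqref{eq:bonami} give
\[
\Ex T_\ell^4\le\big(d^2(p-1)^{p/2}\big)^{4/p}\le64e\ln^2d .
\]
Therefore
\[
\Pr[\overline W\ge1]\le\Ex\overline W^2=O\big(r^{-1}\ln^2r\big),
\]
with an absolute implied constant. Taking $r$ large enough proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quant}]
Use one block, so that $r=\tau=1$ and $d=D$. For any $N$ and $k$, the expected score on $\rho_v$ is $v(2-2/D)\ge v$.

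(a) The OC model is given by Proposition~\ref{prop:model}. Here $\ln(LD)=O(\ln D)$, so Lemma~\ref{lem:local} bounds the expected score of every LHV model by $O(\ln^2D/D)$. The state $(\rho_{1/32})^{(\eta)}=\rho_{\eta/32}$ scores at least $\eta/32$, which proves the claim.

(b) In a finite scenario an OC model is a mixture of deterministic strategies. For such a strategy from Alice to Bob, her outcome $(i,a)$ divides her settings into at most $ND$ sets. For fixed $(i,a)$, Bob's outcome $(j,b)$ is a function of $y$. The pair $(b,k(i,j))$ then divides his settings into at most $D^3$ sets. By \eqref{eq:bilinear} and Lemma~\ref{lem:cells},
\[
\Ex W_1\le\frac2D\,\Gamma_1(ND)\,\Gamma_1(D^3).
\]
The same bound holds in the other direction, by exchanging the parties. Comparing it with the quantum score gives the claim.
\end{proof}

\end{document}
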